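# A Direct Proof of the Kuratowski-Measure Characterization of Levitin-Polyak Well-Posedness for Vector Quasi-Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Wang and Wu characterized the type I and generalized type I Levitin-Polyak well-posedness of vector quasi-equilibrium problems with functional constraints. In a complete space, under continuity and closedness assumptions on the data, well-posedness holds exactly when the approximate solution sets are nonempty and their Kuratowski measure of noncompactness tends to zero. A short proof of this theorem is given directly from the definitions, without Kuratowski's intersection theorem or the Hausdorff distance. Under the same assumptions, the argument also characterizes the two type II notions for problems that have a solution.

## 1. INTRODUCTION

A problem is well-posed when approximate solutions of increasing accuracy lead, along a subsequence, to an exact solution. For minimization problems this idea goes back to Tykhonov [1], and Levitin and Polyak [2] admitted approximate solutions that slightly violate the constraints. Furi and Vignoli [3] related well-posedness to the size of the sets of approximate minimizers. Levitin-Polyak (LP) well-posedness has since been studied for variational inequalities [4], equilibrium problems [5] and vector equilibrium problems [6, 7].

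Peng, Wang and Wu [8] defined four types of LP well-posedness for vector quasi-equilibrium problems with a functional constraint. We are concerned with their main characterization, [8, Theorem 3.2], and its companion [8, Theorem 3.3], which use the Kuratowski measure of noncompactness. Their proof passes, in both directions, through an intermediate statement: the solution set is compact and is the Hausdorff limit of the approximate solution sets. In one direction this statement comes from Kuratowski's intersection theorem [9, p. 412], and in the other from a separate characterization of well-posedness. Later proofs for related problems take the same route; see [10, Theorem 3.10] and [11, Theorem 7].

In this paper we show that the intermediate statement can be dropped. If the measure of noncompactness tends to zero, the pigeonhole principle gives every approximating sequence a Cauchy subsequence. If it does not, one can choose an approximating sequence whose terms stay a fixed distance apart. Under the completeness, continuity and closedness assumptions of [8], a single passage to the limit then finishes the proof. These devices are classical, and their sources are given in Remark 3.2.

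Section 3 proves both theorems of [8] with no additional hypothesis. Section 4 applies the same argument to the type II notions, for which the intermediate statement can be false.

## 2. PRELIMINARIES

Let $(X,d)$ and $(Z,d_Z)$ be metric spaces and let $Y$ be a real topological vector space. This includes the locally convex setting of [8]. The following data are fixed throughout.

- The sets $X_1\subset X$ and $K\subset Z$ are nonempty and closed, $g:X_1\to Z$ is continuous, and $X_0=\{x\in X_1:g(x)\in K\}$ is nonempty.
- For each $x\in X$, $C(x)\subset Y$ is a pointed closed convex cone. The mapping $e:X\to Y$ is continuous, with $e(x)\in\operatorname{int}C(x)$ for all $x$.
- $f:X\times X_1\to Y$ is a mapping, and $S:X_1\to 2^{X_1}$ has nonempty values.

Put $W(x)=Y\setminus(-\operatorname{int}C(x))$. The vector quasi-equilibrium problem is

$$\text{find } x\in X_0 \text{ with } x\in S(x) \text{ and } f(x,y)\in W(x)\ \ \forall y\in S(x). \tag{VQEP}$$

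Its solution set is written $\Omega$.

A set-valued mapping is *closed* if its graph is closed. The mapping $S$ is *lower semicontinuous* if, whenever $x_n\to x$ in $X_1$ and $y\in S(x)$, there are $y_n\in S(x_n)$ with $y_n\to y$. The *Kuratowski measure* of $A\subset X$ is

$$\alpha(A)=\inf\{r>0: A \text{ is covered by finitely many sets of diameter}<r\},$$

where $\inf\emptyset=+\infty$. In particular $\alpha(\emptyset)=0$.

Violation of the constraint is measured by

$$\rho_1(x)=d(x,X_0)\qquad\text{or}\qquad \rho_2(x)=d_Z(g(x),K).$$

Both functions are continuous on $X_1$. Both vanish exactly on $X_0$, because $X_0$ and $K$ are closed. For $i=1,2$ and $\epsilon\ge0$, the approximate solution sets of [8] are

$$T_i(\epsilon)=\{x\in X_1:\ x\in S(x),\ \rho_i(x)\le\epsilon,\ f(x,y)+\epsilon e(x)\in W(x)\ \ \forall y\in S(x)\}, \tag{2.1}$$

$$T_{i+2}(\epsilon)=\{x\in T_i(\epsilon):\ f(x,y)-\epsilon e(x)\in -C(x)\text{ for some }y\in S(x)\}. \tag{2.2}$$

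In this notation, Definitions 2.1 and 2.2 of [8] read as follows.

**Definition 2.1.** Let $j\in\{1,2,3,4\}$. A sequence $\{x_n\}$ is *$T_j$-approximating* if $x_n\in T_j(\epsilon_n)$ for some $\epsilon_n\ge 0$ with $\epsilon_n\to0$. Suppose that $\Omega\neq\emptyset$ and that every $T_j$-approximating sequence has a subsequence converging to a point of $\Omega$. Then (VQEP) is called *type I* ($j=1$), *generalized type I* ($j=2$), *type II* ($j=3$) or *generalized type II* ($j=4$) *LP well-posed*.

**Remark 2.1.** For $i=1,2$ we have

$$\Omega=T_i(0)\subset T_i(\epsilon)\subset T_i(\delta)\qquad(0\le\epsilon\le\delta). \tag{2.3}$$

Indeed, if $f(x,y)+\delta e(x)\in-\operatorname{int}C(x)$, then subtracting $(\delta-\epsilon)e(x)\in C(x)$ gives $f(x,y)+\epsilon e(x)\in-\operatorname{int}C(x)$.

## 3. CHARACTERIZATION OF TYPE I LP WELL-POSEDNESS OF (VQEP) WITHOUT THE INTERSECTION THEOREM

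The case $T=T_2$ of the following theorem is [8, Theorem 3.2], and the case $T=T_1$ is [8, Theorem 3.3].

**Theorem 3.1.** *Suppose that $(X,d)$ is complete and that*

*(i) $f$ is continuous on $X_1\times X_1$;*

*(ii) $W$ is closed;*

*(iii) $S$ is closed and lower semicontinuous.*

*Let $T=T_1$ (resp. $T=T_2$). Then (VQEP) is type I (resp. generalized type I) LP well-posed if and only if*

$$T(\epsilon)\ne\emptyset\ \ \forall\epsilon>0\qquad\text{and}\qquad\lim_{\epsilon\downarrow0}\alpha(T(\epsilon))=0. \tag{3.1}$$

*Proof.* Suppose that (VQEP) is well-posed. Then $T(\epsilon)\supset\Omega\ne\emptyset$ by (2.3). If $\alpha(T(\epsilon))\not\to0$, there are $r>0$ and $\epsilon_n\downarrow0$ with $\alpha(T(\epsilon_n))>2r$. No $T(\epsilon_n)$ is then covered by finitely many closed balls of radius $r$, so we can choose successively

$$x_n\in T(\epsilon_n)\quad\text{with}\quad d(x_n,x_m)>r\ \text{ for all } m<n.$$

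This approximating sequence has no convergent subsequence, a contradiction.

Conversely, assume (3.1) and let $x_n\in T(\epsilon_n)$ with $\epsilon_n\to0$. For each $k\ge1$, some $T(\epsilon)$ with $\epsilon>0$ is covered by finitely many sets of diameter less than $1/k$. By (2.3), it contains $x_n$ for all large $n$. The pigeonhole principle therefore gives, successively, infinite sets of indices $N_1\supset N_2\supset\cdots$ with

$$\operatorname{diam}\{x_n:n\in N_k\}<1/k.$$

Choose $n_1<n_2<\cdots$ with $n_k\in N_k$. Then $\{x_{n_k}\}$ is Cauchy, so it converges to some $\bar x$ in the closed set $X_1$.

Relabel so that $x_n\to\bar x$. Since $S$ is closed, $\bar x\in S(\bar x)$. Since the relevant $\rho_i$ is continuous and $\rho_i(x_n)\le\epsilon_n$, we have $\bar x\in X_0$. Given $y\in S(\bar x)$, use (iii) to choose $y_n\in S(x_n)$ with $y_n\to y$. By the continuity of $f$ and $e$,

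$$W(x_n)\ni f(x_n,y_n)+\epsilon_ne(x_n)\longrightarrow f(\bar x,y),$$

so $f(\bar x,y)\in W(\bar x)$ by (ii). Hence $\bar x\in\Omega$. Finally, (3.1) provides at least one approximating sequence, namely any choice of $x_n\in T(1/n)$, so $\Omega\ne\emptyset$. ∎

**Remark 3.1.** Apart from the monotonicity (2.3), the proof in [8] has six steps:

(a) each $T(\epsilon)$ is closed, by a first passage to the limit;

(b) $\Omega=\bigcap_{\epsilon>0}T(\epsilon)$, by a second passage to the limit;

(c) by Kuratowski's theorem, $\Omega$ is nonempty and compact and $H(T(\epsilon),\Omega)\to0$, where $H$ is the Hausdorff distance;

(d) an approximating sequence is compared with a nearby sequence in $\Omega$, from which a convergent subsequence is extracted;

(e) in the other direction, well-posedness implies that $\Omega$ is compact and $H(T(\epsilon),\Omega)\to0$, by [8, Theorem 3.1];

(f) the inequality $\alpha(A)\le 2H(A,B)+\alpha(B)$ is applied.

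In the proof above, one passage to the limit replaces (a) and (b). Of the work inside (c), only the extraction of a Cauchy subsequence remains, and it is written out in full. Step (d) disappears, and one recursive choice replaces (e) and (f).

**Remark 3.2.** We claim no novelty for the individual devices. The first two paragraphs of the proof apply, to a nested family of sets, the textbook argument that a set is totally bounded exactly when each of its sequences has a Cauchy subsequence. The observation that the tail of a sequence lies in a set of small measure also underlies the usual proof of Kuratowski's theorem. An analogous equivalence, between $\omega$-limit compactness and asymptotic compactness, is known for semiflows [12, Lemmas 2.3 and 2.4]. Passing to the limit in $x_n$ and $\epsilon_n$ together is customary for problems with a unique solution, where the diameter takes the place of $\alpha$; see [10, Theorem 3.6]. Our contribution is to show that these devices alone prove the theorem of [8].

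## 4. CHARACTERIZATION OF TYPE II LP WELL-POSEDNESS OF (VQEP)

No characterization of the type II notions by the Kuratowski measure is given in [8]. The proof above yields one, because it does not require the approximate solution sets to be closed or to have intersection $\Omega$.

**Theorem 4.1.** *Suppose that $(X,d)$ is complete and that (i)-(iii) of Theorem 3.1 hold. Let $T=T_3$ (resp. $T=T_4$). Then (VQEP) is type II (resp. generalized type II) LP well-posed if and only if*

$$\Omega\neq\emptyset\qquad\text{and}\qquad\lim_{\epsilon\downarrow0}\alpha(T(\epsilon))=0. \tag{4.1}$$

*If, in addition,*

$$f(x,x)\in-C(x)\quad\text{for all } x\in X_0 \text{ with } x\in S(x), \tag{4.2}$$

*then (4.1) is equivalent to (3.1) for this $T$.*

*Proof.* Well-posedness includes $\Omega\neq\emptyset$. The recursive choice in the first paragraph of the proof of Theorem 3.1 uses only Definition 2.1, so it gives $\alpha(T(\epsilon))\to0$ here as well.

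Conversely, let $\alpha(T(\epsilon))\to0$. The sets $T(\epsilon)$ increase with $\epsilon$, by (2.3) and because $-C(x)-te(x)\subset-C(x)$ for $t\ge0$. Hence the second paragraph of that proof gives every $T$-approximating sequence a convergent subsequence. Since $T_{i+2}(\epsilon)\subset T_i(\epsilon)$, the third paragraph shows that the limit lies in $\Omega$. Thus (4.1) implies well-posedness.

Applied to a sequence $x_n\in T(1/n)$, the same argument shows that (3.1) implies (4.1). Under (4.2), taking $y=x$ in (2.2) gives $\Omega\subset T(0)\subset T(\epsilon)$, so (4.1) implies (3.1). ∎

**Example 4.1.** Let $X=X_1=Y=Z=K=\mathbb R$, $g(x)=x$, $S(x)=\mathbb R$, $C(x)=[0,\infty)$, $e(x)=1$, and

$$f(x,y)=|x|+(1-xy)^2.$$

Assumptions (i)-(iii) hold, and $\Omega=\mathbb R$ because $f\ge0$. The minimum of $f(x,\cdot)$ is $|x|$ when $x\ne0$, and it is $1$ when $x=0$. Therefore

$$T_3(\epsilon)=T_4(\epsilon)=[-\epsilon,\epsilon]\setminus\{0\}\qquad(0<\epsilon<1).$$

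Every $T_3$- or $T_4$-approximating sequence converges to $0\in\Omega$, so the problem is well-posed in both type II senses. However, the displayed sets are not closed, their intersection is empty, and $\Omega$ is not compact. Thus the type II analogues of (a), (b), (c) and (e) in Remark 3.1 all fail, while Theorem 4.1 applies.

**Remark 4.1.** Example 4.1 also shows that the compactness of $\Omega$ asserted for the type II notions in [8, Remark 2.1(ii) and Theorem 3.1(iii), (iv)] needs a further hypothesis. Condition (4.2) is enough, since it makes every sequence in $\Omega$ both $T_3$- and $T_4$-approximating. The type I statements are not affected.
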